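# The √n-Bin Threshold for Degree Vectors in Federated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can summarize a federated social network by placing its $n$ users in $K$ random bins and asking each user how many contacts it has in every bin. Kolluri, Baluta and Saxena build hierarchical cluster trees from these *degree vectors*, with $K=\lfloor\log n\rfloor$. We determine how many bins are needed for the tree to describe the network itself. On graphs of maximum degree at most $\sqrt n$, a normalized loss $\delta$ in Dasgupta's cost requires $\Theta(\sqrt n/\delta)$ bins. The upper bound multiplies what two users report about each other's bins, and it approximates all cuts at once. For two planted communities with bias $\theta$, average degree $d$ and $K^2=\kappa n$, we recover the communities in polynomial time when $\theta^2\kappa(1-e^{-d/\kappa})>1$. We prove that this threshold is exact when $\theta^2\le1/3$, and that it is not always exact when $\theta$ is close to $1$. With $o(\sqrt n)$ bins, no method finds the communities, even before any privacy noise is added.

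## 1 Introduction

In a federated social network, contact lists stay on the users' devices, and the server works from the summaries that they send. One such summary is the degree vector of Qin et al. [2]. The server announces a partition of the users into $K$ bins, and each user counts its contacts in each bin. One bin reveals only the degrees, while singleton bins reveal the whole graph.

The PrivaCT algorithm of Kolluri, Baluta and Saxena [1] uses a random partition and adds Laplace noise to the counts. It then optimizes Dasgupta's cost [3] for the $L_1$ distances between the reports. Its analysis compares the output with the best tree for the noise-free distances. This accounts for the noise but not for the information lost by binning, and $K$ is set heuristically. This leads to our question: *how many random bins are needed before degree vectors determine a good tree for the underlying graph?*

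The answer is of order $\sqrt n$. Our contributions are as follows.

- ***Conceptual.*** The two endpoints of an edge both report it. Combining their reports makes each pair of bins worth about one observed edge, however many edges actually join the two bins (Section 2).
- ***Technical.*** We give an estimator that approximates every cut, with an error bound for arbitrary graphs (Theorem 2). We also find the threshold for recovering planted communities, including its constant (Theorem 5).
- ***End application.*** We determine the best possible worst-case loss of a tree built from degree vectors, up to a constant factor (Theorem 9).

Our algorithms use exact counts, which are the benchmark in [1]. Our lower bounds hold for exact counts, and hence for every privacy budget.

## 2 Motivation & Problem

### 2.1 Motivating Example

Suppose Alice is in bin $a$ and reports a contact in bin $b$, while Bob is in bin $b$ and reports a contact in bin $a$. If only one edge joins these bins, the server learns that Alice and Bob are contacts.

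If $N$ edges join them, the server sees $N$ endpoints on each side but not how they are paired. It has $N^2$ candidate pairs, each correct with probability about $1/N$. Weak signals add in squares, so these candidates are together worth about one edge. The server thus holds the equivalent of about $K^2/2$ edges. Clustering needs a constant number of edges per user, which suggests $K\asymp\sqrt n$. The rest of the paper turns this heuristic into theorems.

### 2.2 Problem Setup

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m\ge1$ edges, adjacency matrix $A$ and degrees $d_u$. Put $D=\sum_u d_u^2$. The server draws independent uniform bins $h(u)\in[K]$, and we write $V_a=h^{-1}(a)$ and $s_a=|V_a|$. User $u$ reports
$$c_u(b)=\sum_{w\in V_b}A_{uw},\qquad b\in[K].$$
An *aggregator* is any randomized function of $h$ and the reports. For every privacy budget, the output of PrivaCT on this partition is such a function. A *block* is an unordered pair of distinct bins, together with the edges between them.

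We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and
$$\|B\|=\max\{f^\top Bg:\ \|f\|_\infty,\|g\|_\infty\le1\}.$$
The weight of any cut differs between $A$ and $M$ by at most $\|M-A\|$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Hierarchical Cluster Trees

A hierarchical cluster tree $T$ is a rooted full binary tree with leaf set $V$. Let $T[u\vee v]$ be the set of leaves below the least common ancestor of $u$ and $v$. For a symmetric matrix $B$, Dasgupta's cost is
$$\mathcal C_B(T)=\sum_{u<v}B_{uv}\,|T[u\vee v]|.$$
For the all-ones matrix, every tree costs $\rho=(n^3-n)/3$ [3]. Maximizing the cost for the dissimilarities $\text{const}-A_{uv}$, in the convention of [1], is therefore the same as minimizing $\mathcal C_A$. We measure a tree on the true graph by
$$\operatorname{loss}(T)=\frac{\mathcal C_A(T)-\min_{T'}\mathcal C_A(T')}{nm}\in[0,1].$$
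To make this loss small, it is enough to estimate cuts.

**Lemma 1.** *If $B$ is symmetric with zero diagonal, then $|\mathcal C_B(T)|\le n\|B\|$ for every tree $T$.*

## 4 Our Solution

### 4.1 Key Insights

Center the reports by setting $R_{ub}=c_u(b)-d_u/K$. The entry $R_{u,h(v)}$ is a nearly unbiased estimate of $A_{uv}$, with variance about $d_u/K$. This is the familiar estimate from a hashed sketch [4]. User $v$ supplies a second estimate, $R_{v,h(u)}$.

Averaging the two would only halve the variance. We *multiply* them. Since $A_{uv}^2=A_{uv}$, the signal survives, while the variance at a non-edge falls to about $d_ud_v/K^2$. The difficulty is that all $n^2$ errors come from only $n$ random bin choices, so they are strongly dependent.

### 4.2 The MutualTree Algorithm

> **Algorithm 1 (MutualTree).**
> 1. Compute $d_u=\sum_bc_u(b)$ and the centered reports $R$.
> 2. Set $M_{uv}=R_{u,h(v)}R_{v,h(u)}$ for $u\ne v$, and $M_{uu}=0$.
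> 3. Output a tree that minimizes $\mathcal C_M$.

The first two steps take $O(n^2+nK)$ time. As in [1], the final optimization is NP-hard in general, and we claim no running time for it.

### 4.3 The MutualPath Algorithm

To reach the exact threshold, we normalize each block by its own edge count $N_{ab}=\sum_{u\in V_a}c_u(b)$. For $a\ne b$ define
$$\alpha_{ab}(u)=\sqrt{\frac{s_a}{N_{ab}}}\Big(c_u(b)-\frac{N_{ab}}{s_a}\Big)\quad(u\in V_a),\qquad Y_{ab}=\alpha_{ab}\alpha_{ba}^\top,$$
with $\alpha_{ab}=0$ if $N_{ab}=0$. A *path* is a sequence $P=(a_0,\dots,a_\ell)$ of distinct bins. Let $Y_P=Y_{a_0a_1}\cdots Y_{a_{\ell-1}a_\ell}$, padded with zeros to an $n\times n$ matrix. Following Hopkins and Steurer [5], we sum over long paths by color coding [6].

> **Algorithm 2 (MutualPath).** Take $\ell=\Theta(\log n)$ and $p_*=(\ell+1)!/(\ell+1)^{\ell+1}$.
> 1. Draw $\lceil1/p_*\rceil$ independent uniform colorings of the bins with $\ell+1$ colors.
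> 2. Let $w_P$ be $1/p_*$ times the fraction of colorings in which the bins of $P$ get distinct colors. Compute $Z=\sum_Pw_PY_P$.
> 3. Sample a column of $Z$ with probability proportional to its squared norm, and round it to signs as in Appendix A.4.

For each coloring, step 2 is a dynamic program over the last bin and the set of colors used. Since $p_*\ge e^{-\ell-1}$, the running time is polynomial.

## 5 Theoretical Bounds

We state the bounds and their main ingredients here. The complete proofs are in Appendix A.

### 5.1 Utility Loss: MutualTree

**Theorem 2.** *For every graph and every $K\ge\sqrt n$,*
$$\mathbb E\|M-A\|\le C\,\frac{m\sqrt n+D}{K}.$$
*Consequently, the output $T$ of MutualTree satisfies $\mathbb E\operatorname{loss}(T)\le C(\sqrt n+D/m)/K$.*

If all degrees are at most $\sqrt n$, then $D/m\le2\sqrt n$ and the loss is $O(\sqrt n/K)$.

The proof first decouples the four uses of $h$ in $M_{uv}$. The next lemma then removes two of them, one at a time.

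**Lemma 3.** *Let $F$ be a matrix with columns indexed by $V\times[K]$. Form $B$ by keeping the column $(v,g(v))$ for each $v$, where the $g(v)$ are independent and uniform in $[K]$. Then*
$$\mathbb E\|B\|\le\frac{\|F\|}K+2\sum_i\Big(\sum_v\mathbb EB_{iv}^2\Big)^{1/2}.$$

What remains is a product of two independent sets of reports.

**Lemma 4.** *Let $R$ and $R'$ be the centered reports for two independent partitions, and let $F_{(u,a),(v,b)}=R_{ub}R'_{va}$. Then $\mathbb E\|F\|\le144(2mn+KD)$.*

### 5.2 Recovery Threshold: MutualPath

In the *planted model*, the labels $\sigma_u\in\{\pm1\}$ are independent and uniform. Given the labels, edges appear independently with probabilities
$$p_{uv}=\frac dn(1+\theta\sigma_u\sigma_v).$$
Throughout, $\theta\in(0,1)$ is fixed and $1\le d\le\sqrt n/\log^3n$.

An aggregator achieves *weak recovery* if its output $\hat\sigma\in\{\pm1\}^n$ satisfies $\liminf\mathbb E|\langle\sigma,\hat\sigma\rangle|/n>0$. We call the reports *blind* if $\mathbb E[\sigma^\top B\sigma]=o(n^2)$ for every aggregator with output $B\in[-1,1]^{n\times n}$. Taking $B=\hat\sigma\hat\sigma^\top$ shows that blindness rules out weak recovery.

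**Theorem 5.** *Suppose that $K^2/n\to\kappa\in(0,\infty)$ and $1-e^{-dn/K^2}\to q$.*

*(a) If $\kappa q\theta^2>1$, MutualPath achieves weak recovery in polynomial time.*

*(b) If $\gamma:=\kappa\max_{k\ge1}(2k-1)(q\theta^2)^k<1$, the reports are blind. In particular, they are blind if $\kappa q\theta^2<1$ and $q\theta^2\le1/3$.*

*(c) For every $\kappa>0$, there are constants $d$ and $\theta<1$ for which exhaustive search achieves weak recovery.*

Here $q$ is the fraction of blocks that contain an edge. A graph with one edge per nonempty block would have average degree $\kappa q$, which confirms the heuristic of Section 2.1. As $\kappa\to\infty$ with $d$ fixed, the condition in (a) becomes the threshold $d\theta^2>1$ for a fully observed graph [7, 8]. That threshold is exact for every $\theta$. Part (c) shows that ours is not, so (b) needs some side condition.

> **Result 1.** *If $\theta^2\le1/3$ and $d\to\infty$ within the stated range, the critical number of bins is $(1+o(1))\sqrt n/\theta$, whatever the degree.*

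**Corollary 6.** *The reports are blind whenever $\limsup(K^2/n)\cdot\max_k(2k-1)\theta^{2k}<1$. In particular, they are blind for every $\theta<1$ if $K=o(\sqrt n)$.*

Parts (a) and (b) each rest on a calculation for one block. Put $s=n/K$, $\chi=C_0\sqrt{(\log n)/s}$ and $q_n=1-e^{-dn/K^2}$. Let $x_a$ be the mean of $\sigma$ on $V_a$. Call $h$ *balanced* if $|s_a/s-1|\le\chi$ for all $a$, and call $\sigma$ *balanced* if $|x_a|\le\chi$ for all $a$. For a large constant $C_0$, Chernoff bounds show that both hold with probability $1-o(1)$. Let $\phi_a$ be the unit vector proportional to $(\sigma_u-x_a)_{u\in V_a}$.

**Lemma 7.** *Condition on balanced $h$ and $\sigma$. Uniformly over $a\ne b$ and $y\in\mathbb R^{V_b}$,*
$$\mathbb EY_{ab}=\big(q_n\theta+O(\log^{-2}n)\big)\phi_a\phi_b^\top,\qquad \mathbb E|Y_{ab}y|^2\le(q+o(1))\,s\,|y|^2.$$

The second calculation uses the *Poisson model*, in which the pair $uv$ has a Poisson number of edges with mean $p_{uv}/(1-p_{uv})$. This mean equals $p'(1+\theta'\sigma_u\sigma_v)$, where $p'=(d/n)(1+O(d/n))$ and $\theta'=\theta+O(d/n)$. Let $\mathbb Q$ be the model in which every mean is $p'$. Let $L^{ab}_\sigma$ be the likelihood ratio of the counts in block $\{a,b\}$ in the Poisson model with respect to $\mathbb Q$.

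**Lemma 8.** *Let $h,\sigma,\tau$ be balanced, and let $r_a$ be the mean of $\sigma_u\tau_u$ on $V_a$. Then, uniformly,*
$$\mathbb E_{\mathbb Q}[L^{ab}_\sigma L^{ab}_\tau]\le\frac{1+o(1)}{1-q\theta^2|r_ar_b|}.$$

## 6 Application: Choosing the Number of Bins

Let $\mathcal L_n(K)$ be the smallest worst-case expected loss of any aggregator, over graphs with $n$ vertices and maximum degree at most $\sqrt n$.

**Theorem 9.** *For every fixed $t\ge2$,*
$$\frac1{3t}-o(1)\le\mathcal L_n(\lfloor t\sqrt n\rfloor)\le\frac Ct.$$
*If $K=o(\sqrt n)$, then $\mathcal L_n(K)\ge1/3-o(1)$.*

> **Result 2.** *For small fixed $\delta$, the number of bins necessary and sufficient for loss $\delta$ is $\Theta(\sqrt n/\delta)$.*

With $\lfloor\log n\rfloor$ bins, no choice of dissimilarity, optimizer or privacy budget gives a small worst-case loss. This does not conflict with the analysis in [1], which uses a different benchmark. Nor does it conflict with the experiments there. Degrees may be informative in real networks, whereas in our hard instances both communities have the same expected degree.

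## 7 Related Work

Degree vectors are an instance of *aggregated relational data*, and the closest work is in that area. Davison and Ward [9] prove recovery guarantees for spectral clustering of the count matrix, without needing the bin memberships. For random bins in our planted model, their noise-to-signal parameter has order $\sqrt{n/(Kd)}$, so their condition requires $K\gtrsim n/d$. At logarithmic degree this is $n/\log n$ bins, against our $\Theta(\sqrt n)$ for the weaker goal of weak recovery. Their Remark 4.7 observes that covariances between degrees can carry information that mean-based methods miss. Our algorithms exploit information of this kind. Their second paper [10] settles exact recovery for a fixed number of questions. Tseng [11] studies the estimation of link probabilities in a dense model from the two margins of each block.

A single block is a *broken sample*, meaning paired data whose pairing has been lost. The cycle-index calculation in Lemma 8 is due to Bai and Hsing [12] and was extended by Jiao, Wu and Xu [13]. We apply it to two different labelings and combine $\Theta(n)$ blocks that share labels. The resulting comparison with entropy resembles the spiked Wishart analysis of Perry, Wein, Bandeira and Moitra [14]. Deducing non-recovery from a second moment is standard; see [15].

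Dasarathy, Shah, Bhaskar and Nowak [16] reconstruct graphs of degree at most $d$ from edge counts between $O(\sqrt{dn}\log n)$ overlapping groups. We use one partition and ask only for cuts, which removes both $d$ and the logarithm. Sketches designed for cuts need much less communication than degree vectors [17]; our question concerns the reports that [1] collects. That approximate cuts suffice for Dasgupta's cost is known [18], and Lemma 1 is an additive form of this fact.

## 8 Conclusion & Future Work

Random degree vectors begin to reveal the clusters of a sparse network at about $\sqrt n$ bins, through the agreement between the two reports of each edge. Three questions remain open. We do not know whether another estimator can avoid the term $D/K$ on graphs with large hubs. We have not found the exact threshold when $q\theta^2>1/3$, or decided whether an efficient algorithm can succeed when $\kappa q\theta^2<1$. Finally, we have not determined how much noise the two algorithms tolerate.

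## References

[1] A. Kolluri, T. Baluta, P. Saxena. Private hierarchical clustering in federated networks. arXiv:2105.09057, 2021.

[2] Z. Qin, T. Yu, Y. Yang, I. Khalil, X. Xiao, K. Ren. Generating synthetic decentralized social graphs with local differential privacy. CCS 2017.

[3] S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.

[4] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

[5] S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.

[6] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[7] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model, PTRF, 2015; A proof of the block model threshold conjecture, Combinatorica, 2018.

[8] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC 2014.

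[9] A. Davison, O. G. Ward. Community detection from aggregated relational data: identifiability and spectral recovery. arXiv:2610.03937, 2026.

[10] A. Davison, O. G. Ward. Information-theoretic limits of exact community recovery from aggregated relational data. arXiv:2612.10942, 2026.

[11] Y. Tseng. Identifiable link probabilities from aggregated relational data: when does one network suffice? arXiv:2609.07077, 2026.

[12] Z. Bai, T. Hsing. The broken sample problem. PTRF, 2005.

[13] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited. arXiv:2503.14619, 2025.

[14] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

[15] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT 2016.

[16] G. Dasarathy, P. Shah, B. Bhaskar, R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. IEEE Trans. Inf. Theory, 2015.

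[17] K. Ahn, S. Guha, A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. PODS 2012.

[18] A. Agarwal, S. Khanna, H. Li, P. Patil. Sublinear algorithms for hierarchical clustering. NeurIPS 2022.

[19] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

## A Appendix: Proofs

We use standard symmetrization with independent uniform signs $\varepsilon_i$, and the following two results.

- **Contraction** [20, Theorem 4.12]. For a bounded set of vectors $y$, we have $\mathbb E\sup_y\sum_i\varepsilon_i|y_i|\le\mathbb E\sup_y\sum_i\varepsilon_iy_i$.
- **Decoupling** [19, Theorem 3.1.1]. Let $X=(X_i)$ have independent coordinates, and let $X^1,\dots,X^4$ be independent copies. For integrable functions $\Phi_{ijkl}$ with values in a finite-dimensional normed space, and sums over distinct indices,
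$$\mathbb E\Big\|\sum\Phi_{ijkl}(X_i,X_j,X_k,X_l)\Big\|\le C\,\mathbb E\Big\|\sum\Phi_{ijkl}(X^1_i,X^2_j,X^3_k,X^4_l)\Big\|.$$

### A.1 Lemmas 1, 3 and 4

**Proof of Lemma 1.** Fix a leaf $z$. Give independent uniform signs to $z$ and to each subtree hanging off the path from the root to $z$. Let $f^z\in\{\pm1\}^V$ be the resulting labeling. For $u\ne v$, the mean of $f^z_uf^z_v$ is $0$ if $z\in T[u\vee v]$ and $1$ otherwise. Therefore
$$2\,\mathcal C_B(T)=\sum_z\big(\mathbf 1^\top B\mathbf 1-\mathbb E[(f^z)^\top Bf^z]\big).$$
Each summand has absolute value at most $2\|B\|$. ∎

**Proof of Lemma 3.** Let $B_v$ be the columns of $B$. Then $\|B\|=\sup_f\sum_v|\langle f,B_v\rangle|$ and $\sup_f\sum_v\mathbb E|\langle f,B_v\rangle|=\|F\|/K$, with suprema over $\|f\|_\infty\le1$. Symmetrization and contraction give
$$\mathbb E\|B\|-\frac{\|F\|}K\le2\,\mathbb E\sup_f\sum_v\varepsilon_v\langle f,B_v\rangle=2\sum_i\mathbb E\Big|\sum_v\varepsilon_vB_{iv}\Big|.$$
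Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma 4.** The norm $\|F\|$ is a seminorm in each of $R$ and $R'$. Each of these matrices is a sum of independent centered contributions, one for each vertex $w$. By symmetrization, at the cost of a factor $4$, we may replace them by
$$Q_{ub}=\sum_{w\in V_b}\varepsilon_wA_{uw}$$
and an independent copy $Q'$.

Fix both partitions. Give bin $b$ the weight $\omega_b=\sum_{w\in V_b}(nd_w+Kd_w^2)$, and define $\omega'_a$ likewise for the second partition. Each set of weights sums to $\Omega=2mn+KD$. Bins of weight zero give zero columns and are omitted. Let
$$\Lambda=\sup\Big\{\|Qy\|_1:\ \sum_b\omega_by_b^2\le1\Big\}.$$
For a fixed $y$ in this ellipsoid,
$$\mathbb E\|Qy\|_1\le\sum_u\Big(\sum_wA_{uw}y_{h(w)}^2\Big)^{1/2}\le\Big(n\sum_wd_wy_{h(w)}^2\Big)^{1/2}\le1.$$
Flipping $\varepsilon_w$ changes $\|Qy\|_1$ by at most $2d_w|y_{h(w)}|$. By the bounded differences inequality, $\|Qy\|_1$ is subgaussian about its mean with variance proxy $\sum_wd_w^2y_{h(w)}^2\le1/K$. In its own norm, the ellipsoid has a $1/2$-net with at most $5^K$ points. Hence $\mathbb E\Lambda\le2(1+\sqrt{2\log5})\le6$. The same bound holds for the corresponding quantity $\Lambda'$ of $Q'$.

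Now take $f,g\in[-1,1]^{V\times[K]}$, and put $U_{ab}=\sum_uf_{ua}Q_{ub}$ and $U'_{ba}=\sum_vg_{vb}Q'_{va}$. By duality, $\sum_bU_{ab}^2/\omega_b\le\Lambda^2$ for every $a$, and $\sum_a(U'_{ba})^2/\omega'_a\le(\Lambda')^2$ for every $b$. The bilinear form that defines the norm is therefore
$$\sum_{a,b}U_{ab}U'_{ba}\le\Big(\sum_{a,b}\frac{\omega'_a}{\omega_b}U_{ab}^2\Big)^{1/2}\Big(\sum_{a,b}\frac{\omega_b}{\omega'_a}(U'_{ba})^2\Big)^{1/2}\le\Omega\Lambda\Lambda'.$$
Independence gives $\mathbb E\|F\|\le4\cdot36\,\Omega$. ∎

### A.2 Theorem 2

Write $\xi_{wv}=\mathbf 1\{h(w)=h(v)\}-1/K$. For $u\ne v$,
$$M_{uv}=\sum_{w,z}A_{uw}A_{vz}\,\xi_{wv}\,\xi_{zu}.$$
A quadruple with $A_{uw}A_{vz}=1$ and a repeated index has $u=v$, $w=v$, $z=u$ or $w=z$. There are at most $4D$ such quadruples. Those with $(w,z)=(v,u)$ contribute $(1-1/K)^2A$. Each of the others contributes expected absolute value at most $2/K$, because $|\xi|\le1$ and $\mathbb E|\xi_{wv}|\le2/K$ for $w\ne v$.

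Apply decoupling to the quadruples with distinct indices. This gives $u,v,w,z$ independent partitions $h_1,h_2,h_3,h_4$. Then add the quadruples with repeated indices to the decoupled sum, again at an expected cost of at most $2/K$ each. Since $\|B\|\le\sum|B_{uv}|$ and $2m\le D$, we obtain
$$\mathbb E\|M-A\|\le C\,\mathbb E\|M'\|+CD/K,\qquad M'_{uv}=R_{u,h_2(v)}R'_{v,h_1(u)},$$
where $R$ and $R'$ are now built from $h_3$ and $h_4$.

Let $F^1_{u,(v,b)}=R_{ub}R'_{v,h_1(u)}$. The entries $M'_{uv}$ and $F^1_{u,(v,b)}$ have second moments at most $d_ud_v/K^2$. Apply Lemma 3 to $M'$ using the randomness of $h_2$, and to $(F^1)^\top$ using that of $h_1$. Average over the remaining randomness by Jensen's inequality. Since $\sum_u\sqrt{2md_u}\le2m\sqrt n$, we get
$$\mathbb E\|M'\|\le\frac{\mathbb E\|F^1\|}K+\frac{4m\sqrt n}K,\qquad\mathbb E\|F^1\|\le\frac{\mathbb E\|F\|}K+4m\sqrt n.$$
Lemma 4 now gives $\mathbb E\|M'\|\le8m\sqrt n/K+144(2mn+KD)/K^2$. As $K\ge\sqrt n$, the first claim follows. By Lemma 1, a minimizer of $\mathcal C_M$ has loss at most $2\|M-A\|/m$. ∎

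### A.3 Lemmas 7 and 8

From now on, implied constants may depend on $\theta$, $\kappa$ and $q$. Put $\lambda=dn/K^2$ and $\eta=\log^{-2}n$. Our assumptions make each of $\chi$, $\lambda\chi^2$ and $d/\sqrt n$ of order $O(\eta)$.

Given the labels, the Poisson model conditioned on having no multiple edges is exactly the planted model. Since $\Pr(\mathrm{Poi}(w)\le1)\ge e^{-w^2/2}$, this event has probability $1-O(d^2/n)$ within one block. In the whole graph it has probability $e^{-O(d^2)}=e^{-o(n)}$.

Put $\lambda_{ab}=p's_as_b=\lambda(1+O(\chi))$. In the Poisson model, block $\{a,b\}$ has $N\sim\mathrm{Poi}(\lambda_{ab}(1+\theta'x_ax_b))$ edges, so $\Pr(N\ge1)=q_n+O(\chi)$. Given $N$, the edges $(u_i,v_i)$ are independent, with law proportional to $W_\sigma(u,v)=1+\theta'\sigma_u\sigma_v$.

**Proof of Lemma 7.** The entries of $\mathbb EY_{ab}$ depend only on the labels, and its row and column sums vanish. Hence $\mathbb EY_{ab}=(\mathbb EX)\phi_a\phi_b^\top$, where
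$$X=\phi_a^\top Y_{ab}\phi_b=\frac1N\Big(\sum_i\zeta_i\Big)\Big(\sum_i\zeta'_i\Big),\qquad\zeta_i=\sqrt{s_a}\,\phi_a(u_i),\quad\zeta'_i=\sqrt{s_b}\,\phi_b(v_i),$$
and $X=0$ if $N=0$.

Work first in the Poisson model. The variables $\zeta_i,\zeta'_i$ are bounded, have means $O(\chi)$, and satisfy $\mathbb E\zeta_i\zeta'_i=\theta+O(\eta)$. For $N\ge1$, it follows that
$$\mathbb E[X\mid N]=\theta+O(\eta+N\chi^2),\qquad\mathbb E[X^2\mid N]=O(1+N^2\chi^4).$$
The second bound uses Cauchy–Schwarz and the fourth moments of the two sums. Thus $\mathbb EX=q_n\theta+O(\eta)$ and $\mathbb EX^2=O(1)$. By Cauchy–Schwarz again, conditioning the block to be simple changes $\mathbb EX$ by $O(d/\sqrt n)$. This proves the first claim.

For the second claim, $|Y_{ab}y|^2=|\alpha_{ab}|^2\langle\alpha_{ba},y\rangle^2$, and we may assume $y\perp\mathbf 1$. Given $N\ge1$ and all the $v_i$, the $u_i$ are independent with point probabilities $O(1/s)$. Splitting into variance and squared mean gives
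$$\mathbb E\big[|\alpha_{ab}|^2\mid N,(v_i)\big]\le\frac{s_a}N\big(N+O(N^2/s)\big)=s_a+O(N).$$
Given $N$, the $v_i$ are independent with point probabilities $(1+O(\chi))/s_b$. Therefore
$$\mathbb E[\langle\alpha_{ba},y\rangle^2\mid N]\le\big(1+O(\chi+N\chi^2)\big)|y|^2.$$
Multiply the two bounds and take the expectation on $\{N\ge1\}$. The result is $(q+o(1))s|y|^2$. Conditioning the block to be simple costs a factor $1+o(1)$. ∎

**Proof of Lemma 8.** The counts are equivalent to the two lists of endpoints, each in an independent random order. Hence
$$L^{ab}_\sigma=e^{-\lambda_{ab}\theta'x_ax_b}\,\frac1{N!}\sum_{\pi\in S_N}\prod_{i=1}^NW_\sigma(u_i,v_{\pi(i)}).$$
The prefactor is $1+o(1)$. Under $\mathbb Q$, we have $N\sim\mathrm{Poi}(\lambda_{ab})$, and all endpoints are independent and uniform.

Let $H=W_\sigma W_\tau^\top/(s_as_b)$, which has rank at most $2$. Let $y_a$ be the mean of $\tau$ on $V_a$. Apart from zeros, the eigenvalues of $H$ are the eigenvalues $z_1,z_2$ of $\Theta G_b\Theta G_a^\top$, where
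$$\Theta=\begin{pmatrix}1&0\\0&\theta'\end{pmatrix},\qquad G_a=\begin{pmatrix}1&y_a\\x_a&r_a\end{pmatrix}.$$
This product has trace $1+\theta'^2r_ar_b+O(\chi^2)$ and determinant $\theta'^2r_ar_b+O(\chi^2)$. Since $\theta<1$, the two roots are separated. They are therefore real, with $z_1=1+O(\chi^2)$ and $z_2=\theta^2r_ar_b+o(1)$.

In the product $L^{ab}_\sigma L^{ab}_\tau$, each pair of matchings splits into alternating cycles. A cycle with $2j$ edges has expectation $\operatorname{tr}H^j=z_1^j+z_2^j$. The half-lengths $j$ are distributed as the cycle lengths of a uniform permutation. By the cycle-index formula, the average over matchings is the coefficient of $w^N$ in
$$\exp\Big(\sum_{j\ge1}\frac{(z_1^j+z_2^j)w^j}j\Big)=\frac1{(1-z_1w)(1-z_2w)},$$
which is $\sum_{k=0}^Nz_1^{N-k}z_2^k$. Averaging over $N$ gives
$$e^{\lambda_{ab}(z_1-1)}\sum_{k\ge0}(z_2/z_1)^k\,\Pr(\mathrm{Poi}(\lambda_{ab}z_1)\ge k).$$
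The exponential is $1+o(1)$. Also $\Pr(\mathrm{Poi}(w)\ge k)\le(1-e^{-w})^k$, because $k$ arrivals by time $w$ force each of the first $k$ waiting times to be at most $w$. Here $1-e^{-\lambda_{ab}z_1}=q+o(1)$, and summing the geometric series proves the lemma. ∎

### A.4 Theorem 5(a)

Condition on balanced $h$ and $\sigma$, so that distinct blocks are independent. Put $\mu=q_n\theta$, and let $\nu=(q+o(1))s$ be the coefficient in the second bound of Lemma 7. Then
$$\beta:=\frac{\nu}{K\mu^2}\to\frac1{\kappa q\theta^2}<1.$$
Choose $\ell=\Theta(\log n)$ with $n\beta^\ell\le1$. Since $\ell\eta\to0$, a product of $j\le\ell$ of the mean coefficients in Lemma 7 equals $(1+o(1))\mu^j$. The weights are independent of the graph, with $\mathbb Ew_P=1$ and $\mathbb Ew_Pw_{P'}\le2$.

*First moment.* There are $(1-o(1))K^{\ell+1}$ paths, and $\langle\sigma,\phi_a\rangle=(1+o(1))\sqrt s$. Thus
$$\mathbb E[\sigma^\top Z\sigma]=(1+o(1))\,n(K\mu)^\ell.\tag{1}$$

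*Second moment.* Only pairs $P,P'$ with the same first bin and the same last bin contribute to $\|Z\|_F^2$. Applying Lemma 7 one factor at a time gives $\mathbb E|Y_Sy|^2\le\nu^j|y|^2$ for any path $S$ of length $j$. In particular, $\mathbb E\|Y_P\|_F^2\le2s\nu^\ell$.

Suppose that $P\ne P'$ share $j$ blocks, so $j<\ell$. The shared blocks form vertex-disjoint segments, each consecutive in both paths. Every other block occurs once in $\langle Y_P,Y_{P'}\rangle$, and we replace it by its rank-one mean.

An interior segment $S$ from $a$ to $b$ then contributes $\mathbb E(\phi_a^\top Y_S\phi_b)^2$. Its direction in $P'$ does not matter, since $Y_{ba}=Y_{ab}^\top$. A segment $S$ running from an endpoint of the paths to $b$ contributes $\mathbb E|Y_S\phi_b|^2$. Therefore
$$0\le\mathbb E\langle Y_P,Y_{P'}\rangle\le2\mu^{2(\ell-j)}\nu^j.$$

Fix $P$ and count the possible $P'$. Choose the lengths $j_0,j_1\ge0$ of the two end segments and the number $k$ of interior segments. For each interior segment, choose a positive length, and then its positions and direction in at most $2\ell^2$ ways. These choices fix $j+k$ of the $\ell-1$ interior bins of $P'$, which leaves at most $K^{\ell-1-j-k}$ possibilities. Hence
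$$\sum_{P'}\mathbb E\langle Y_P,Y_{P'}\rangle\le2K^{\ell-1}\mu^{2\ell}\Bigg[n\beta^\ell+\frac1{(1-\beta)^2}\sum_{k\ge0}\Big(\frac{2\ell^2\beta}{K(1-\beta)}\Big)^k\Bigg].$$
The bracket is $O(1)$. Summing over $P$ gives
$$\mathbb E\|Z\|_F^2=O\big((K\mu)^{2\ell}\big).\tag{2}$$

*Rounding.* Let $z$ be the sampled column, rescaled so that $|z|^2=n$, with $z=0$ if $Z=0$. By Cauchy–Schwarz, (1) and (2), there is a constant $c>0$ such that
$$\mathbb E\langle z,\sigma\rangle^2=\mathbb E\frac{n|Z^\top\sigma|^2}{\|Z\|_F^2}\ge\mathbb E\frac{(\sigma^\top Z\sigma)^2}{\|Z\|_F^2}\ge\frac{(\mathbb E\,\sigma^\top Z\sigma)^2}{\mathbb E\|Z\|_F^2}\ge cn^2.$$
Since $|\langle z,\sigma\rangle|\le n$, we have $\mathbb E|\langle z,\sigma\rangle|\ge cn$. Set to zero the entries with $|z_u|>2/c$, whose total absolute value is at most $cn/2$. Then draw independent signs $\hat\sigma_u$ with means $cz_u/2$. By Jensen's inequality, $\mathbb E|\langle\hat\sigma,\sigma\rangle|\ge c^2n/4$. ∎

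### A.5 Theorem 5(b) and Corollary 6

Fix a balanced $h$, and condition the prior on $\sigma$ being balanced. These restrictions change $\mathbb E[\sigma^\top B\sigma]$ by only $o(n^2)$. We also reveal all edges inside bins, which can only help the aggregator.

Let $L_\sigma$ be the likelihood ratio of this whole observation in the planted model with respect to $\mathbb Q$. By A.3, it is at most $e^{o(n)}$ times the corresponding ratio in the Poisson model, which factors over blocks and over pairs inside bins. Each of the $O(ns)$ pairs inside bins contributes a factor at most $e^{p'}$ to the second moment. Together they contribute $e^{O(ds)}=e^{o(n)}$. There are $O(n)$ blocks, so Lemma 8 gives
$$\log\mathbb E_{\mathbb Q}[L_\sigma L_\tau]\le o(n)+\sum_{a<b}\sum_{k\ge1}\frac{(q\theta^2)^k|r_ar_b|^k}k\le o(n)+K\sum_a\sum_{k\ge1}\frac{(q\theta^2)^kr_a^{2k}}{2k}.$$

The rate function for the mean of uniform signs is
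$$I(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)}.$$
Put $J=\sum_as_aI(r_a)$. Comparing coefficients and using $K=(\kappa+o(1))s_a$, we obtain
$$\mathbb E_{\mathbb Q}[L_\sigma L_\tau]\le e^{\gamma J+o(n)}.$$

Draw $\sigma$ and $\tau$ independently from the conditioned prior. By the Chernoff bound, a given vector $(r_a)$ has probability at most $2e^{-J}$. There are at most $(n+1)^K=e^{o(n)}$ such vectors. Fix $\delta>0$. If $|\langle\sigma,\tau\rangle|\ge\delta n$, then $J\ge\delta^2n/2$. As $\gamma<1$, there is a constant $c>0$ such that, for large $n$,
$$\mathbb E_{\sigma,\tau}\Big[\mathbf 1\{|\langle\sigma,\tau\rangle|\ge\delta n\}\,\mathbb E_{\mathbb Q}[L_\sigma L_\tau]\Big]\le e^{-2cn}.\tag{3}$$

Now let $\sigma$ be the true labeling, and let $\tau$ be an independent sample from the posterior. Together with the observation, they have density $L_\sigma L_\tau/\bar L$ with respect to two copies of the prior and $\mathbb Q$, where $\bar L=\mathbb E_\sigma L_\sigma$. The event $\bar L<e^{-cn}$ has probability at most $e^{-cn}$. Using (3) on its complement gives
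$$\Pr(|\langle\sigma,\tau\rangle|\ge\delta n)\le2e^{-cn}.$$

Let $\Gamma$ be the posterior mean of $\sigma\sigma^\top$. Since $\delta$ was arbitrary, $\mathbb E\|\Gamma\|_F^2=\mathbb E\langle\sigma,\tau\rangle^2=o(n^2)$. For any aggregator $B$ with entries in $[-1,1]$,
$$|\mathbb E\,\sigma^\top B\sigma|=|\mathbb E\langle B,\Gamma\rangle|\le n\,\mathbb E\|\Gamma\|_F=o(n^2).$$
Finally, $2k-1\le3^{k-1}$ for all integers $k\ge1$, so $\gamma=\kappa q\theta^2$ when $q\theta^2\le1/3$. ∎

**Proof of Corollary 6.** Choose $\kappa_0>\limsup K^2/n$ with $\kappa_0\max_k(2k-1)\theta^{2k}<1$. Let $K'=K\lfloor\sqrt{\kappa_0n}/K\rfloor$. Reports for $K$ bins can be simulated from reports for $K'$ bins by merging bins in equal groups. For large $n$, we have $K'^2/n\in[\kappa_0/4,\kappa_0]$. Every subsequence therefore has a further subsequence on which Theorem 5(b) applies to $K'$. ∎

### A.6 Theorem 5(c)

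Say that a labeling $\tau$ *matches* block $\{a,b\}$ if
$$\sum_{u\in V_a}\tau_uc_u(b)=\sum_{v\in V_b}\tau_vc_v(a).$$
The aggregator outputs any balanced $\tau$ that matches at least $11/12$ of the blocks. We take $d$ to be a large constant depending on $\kappa$, and then take $\theta$ so close to $1$ that $\lambda(1-\theta)\le1/20$ for large $n$. Condition on balanced $h$ and $\sigma$.

The true labeling matches every block that has no edge between the two communities. A block contains such an edge with probability at most $1/20$, independently of the other blocks. Hence $\sigma$ qualifies with probability $1-o(1)$.

Fix a balanced $\tau$ with $|\langle\sigma,\tau\rangle|\le n/3$. The mean of $r_ar_b$ over the blocks is at most $1/9+o(1)$. Since $r_ar_b\ge-1$, at least a quarter of the blocks have $r_ar_b\le1/2$. In the Poisson model, the number of edges with $\tau_u\ne\tau_v$ in such a block has mean
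$$\tfrac12\lambda_{ab}\big(1-\theta'r_ar_b+O(\chi^2)\big)\ge\lambda/5.$$
The block is matched exactly when the numbers of edges with $(\tau_u,\tau_v)=(+,-)$ and $(-,+)$ are equal. These are independent Poisson variables, and one has mean at least $\lambda/10$. So the block is matched with probability at most $C/\sqrt\lambda$.

To qualify, $\tau$ must match at least $\frac16\binom K2$ blocks of this kind. When $d$ is large enough, this has probability at most
$$\big(2(C/\sqrt\lambda)^{1/6}\big)^{\binom K2}\le3^{-n}.$$
Take a union bound over $\tau$. Conditioning the graph to be simple costs only a constant factor. With probability $1-o(1)$, the output therefore satisfies $|\langle\sigma,\tau\rangle|>n/3$. ∎

### A.7 Theorem 9

The upper bound follows from Theorem 2. For the lower bound, draw $G$ from the planted model with $d=\log n$. Take any fixed $\theta<1/t$, or any fixed $\theta<1$ if $K=o(\sqrt n)$. In either case the reports are blind by Corollary 6.

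With probability $1-o(1)$, the maximum degree is at most $\sqrt n$, both communities have size $(1+o(1))n/2$, and $m=(1+o(1))dn/2$. Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors also give $\|A-\mathbb E[A\mid\sigma]\|=O(n\sqrt d)$ with probability $1-o(1)$. On these events, Lemma 1 and the value of $\rho$ show that, uniformly over trees $T$,
$$\frac{\mathcal C_A(T)}{nm}=\frac23+\frac{2\theta}{n^3}\,\mathcal C_{\sigma\sigma^\top}(T)+o(1).$$

Let $T$ be the aggregator's tree. Apply blindness to the matrix with zero diagonal and $B_{uv}=|T[u\vee v]|/n$. This gives $\mathbb E\,\mathcal C_{\sigma\sigma^\top}(T)=o(n^3)$. In contrast, a tree $T^*$ that separates the two communities at its root has
$$\mathcal C_{\sigma\sigma^\top}(T^*)=2\cdot\frac{(n/2)^3}3-\frac{n^3}4+o(n^3)=-\frac{n^3}6+o(n^3).$$
The expected loss is thus at least $\theta/3-o(1)$. The exceptional events contribute only $o(1)$, since the loss lies in $[0,1]$. Some graph of maximum degree at most $\sqrt n$ therefore has expected loss at least $\theta/3-o(1)$. Letting $\theta$ increase to $1/t$, or to $1$, completes the proof. ∎
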